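\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{geometry,xspace,hyperref}

\newcommand{\kmeans}{{$k$-\textsc{means}}\xspace}
\newcommand{\kmed}{{$k$-\textsc{median}}\xspace}
\newcommand{\cX}{\mathcal X}
\newcommand{\oX}{\overline{\mathcal X}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\unc}{unc}
\DeclareMathOperator{\Ball}{Ball}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\title{A Short Proof that Local Search Solves Stable Instances of \kmeans in Doubling Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Friggstad, Khodamoradi, and Salavatipour proved that, for every fixed $\eps>0$, local search solves
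$(1+\eps)$-stable instances of \kmeans and \kmed in doubling metrics exactly and in polynomial time.
Their proof imports the analysis of the local search PTAS of Friggstad, Rezapour, and Salavatipour, where most of the work lies.
We prove the theorem from first principles in about three pages.
The test swaps come from one greedy pass over the data points: each point links its current centre to its optimum centre
unless a linked pair is already nearby. If ``nearby'' includes a small random slack, the links form components of constant size,
and a single inequality bounds the reassignment cost of every point.

We also shorten the proof of the accompanying lower bound in unbounded dimension.
Starting from the same PCP of Paradise, we use one reduction in place of four.
\end{abstract}

\section{Introduction}

Bilu and Linial \cite{BL12} proposed stability as an explanation for why hard optimization problems are often easy in practice.
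If the numbers in an instance are imprecise measurements, then its optimum is meaningful only when it survives small changes to
those numbers, and an algorithm may be able to exploit this. For clustering, one asks how little stability is enough for an efficient exact algorithm.

We consider the discrete problems. An instance $(\cX,\cC,\delta)$ consists of $n$ data points $\cX$, candidate centres $\cC$,
and a metric $\delta$ on $\cX\cup\cC$, together with an integer $k$. Distinct points may share a location.
A {\em solution} is a set $\cS\subseteq\cC$ of size $k$, and
\[ \cost(\cS)=\sum_{j\in\cX}\delta(j,\cS)^p, \qquad\text{where } \delta(j,\cS)=\min_{i\in\cS}\delta(j,i). \]
The exponent is $p=1$ for \kmed and $p=2$ for \kmeans. We handle both together.

\begin{definition}[$\alpha$-stability \cite{FKS}]
An $\alpha$-perturbation of $\delta$ is a symmetric function $\delta'$, not necessarily a metric, with $\delta\le\delta'\le\alpha\cdot\delta$.
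An instance is $\alpha$-stable if one solution $\cO$ is the unique optimum under every $\alpha$-perturbation, including $\delta$ itself.
\end{definition}

A metric has {\em doubling dimension} $d$ if every ball can be covered by $2^d$ balls of half its radius.
Euclidean space $\mathbb R^d$ has doubling dimension $O(d)$.

\subsection{Previous work}

In general metrics, exact algorithms for centre-based clustering are known for perturbation factors $3$ \cite{ABS12}, $1+\sqrt2$ \cite{BaL16}, and $2$ \cite{AMM17}.
Cohen-Addad and Schwiegelshohn \cite{CS17} showed that multi-swap local optima of \kmed are global optima when $\alpha>3$.
Friggstad, Khodamoradi, and Salavatipour \cite{FKS} showed that in doubling metrics any constant $\alpha>1$ suffices.

The core of their argument is a partition of the current and optimum centres into small swaps \cite[Theorem 5]{FKS}.
It is not proved there. It is extracted from the analysis by Friggstad, Rezapour, and Salavatipour \cite{FRS} showing that local search is a PTAS.
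That analysis filters both solutions, gives each discarded centre a proxy, builds a net of optimum centres around each surviving current centre,
and samples a partition that rarely separates a centre from its net. Data points are then rerouted through proxies and nets in several geometric cases.
The recent extension of \cite{FKS} to penalties and non-unique optima by Khodamoradi, Mansouri, and Zilles \cite{KMZ} relies on the same partition.
Other approximation schemes are due to Cohen-Addad, Klein, and Mathieu \cite{CKM} for Euclidean and minor-free metrics, and to
Cohen-Addad, Feldmann, and Saulpic \cite{CFS} for doubling metrics. We know of no earlier proof of Theorem \ref{thm:alg} that avoids the analysis in \cite{FRS}.

\subsection{Our Results}

Our main contribution is a short proof of the following theorem. The proof uses no outside results.

\begin{theorem}[{\cite[Theorem 1]{FKS}}]\label{thm:alg}
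Fix $d\ge1$ and $\eps>0$. There is a polynomial-time algorithm that finds the optimum of every $(1+\eps)$-stable instance
of \kmeans or \kmed whose metric has doubling dimension $d$.
\end{theorem}

The algorithm is still best-improvement local search. Our bound on the swap size is $2^{O(d^2+d/\eps)}$, against
$d^{O(d)}\cdot\eps^{-O(d/\eps)}$ in \cite{FKS}. This is worse in $d$ and slightly better in $\eps$.

As a supplement, we reprove the companion lower bound. Here we do use outside results, the same two as \cite{FKS}:
the PCP of Paradise \cite{Par} and the Valiant--Vazirani theorem \cite{VV86}. The part we replace is the chain of reductions through
\textsc{3SAT}, \textsc{3D-Matching}, and covering by triples.

\begin{theorem}[{\cite[Theorem 4]{FKS}}]\label{thm:hard}
For some absolute constants $\eps_0,\gamma>0$, a polynomial-time $(1+\gamma)$-approximation for $(1+\eps_0)$-stable
\kmeans in $\mathbb R^d$, with $d$ part of the input, would imply $NP=RP$.
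\end{theorem}

\noindent{\bf Techniques:}
Let $r_j$ be the larger of the distances from a data point $j$ to the current solution and to the optimum.
It turns out that $j$ needs only one thing from the swaps: each of them should leave some centre open within distance about $r_j$.
This holds whenever a current centre and an optimum centre within that distance belong to the same swap.
So we scan the points by increasing $r_j$ and link the two centres of $j$ only if no linked pair lies within distance $r_j+2u_j$,
where $u_j$ is a random slack. This rule is the new step. It replaces the filtering of centres, the proxies, the nets around centres,
and the geometric case analysis of \cite{FRS}.

The other ingredients are known, and we prove them where they are used.
Randomly shifted scales and the merging of parts into balanced swaps appear in \cite{FRS}; for the merging we use the one-dimensional Steinitz argument.
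Balls of random radius around a net are standard in doubling metrics \cite{GKL,Tal}, and letting a rarely cut point pay a constant factor
is an idea from \cite{FRS,CFS}. The greedy rule is in the spirit of the greedy spanner \cite{ADDJS}.
The quantity $\Psi$, the perturbation in Lemma \ref{lem:stable}, and the convergence argument are from \cite{FKS}, which builds on \cite{CS17};
we only condense them. Our reduction combines the textbook encoding of \textsc{SAT} as set cover with the incidence-vector embedding of \cite{ACKS,FKS}.

\medskip
\noindent{\bf Outline of the paper:}
Section \ref{sec:alg} proves Theorem \ref{thm:alg}, and Section \ref{sec:hard} proves Theorem \ref{thm:hard}.
Appendix \ref{app:shared} treats a technicality about symmetric perturbations that is not discussed in \cite{FKS}.

\section{Solving Stable Instances in Doubling Metrics}\label{sec:alg}

Fix a $(1+\eps)$-stable instance with doubling dimension $d$ and optimum $\cO$. Stability persists when $\eps$ decreases, so assume $\eps\le1$.
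We analyse Algorithm \ref{alg:local} for a constant $\rho$ chosen below.

\begin{algorithm}[h]
\caption{Best-Improvement Local Search}\label{alg:local}
\begin{algorithmic}
\State start from any solution $\cS$
\While{some solution $\cS'$ with $|\cS-\cS'|\le\rho$ is cheaper than $\cS$}
\State replace $\cS$ by the cheapest such $\cS'$
\EndWhile
\State \Return $\cS$
\end{algorithmic}
\end{algorithm}

Given a solution $\cS$, we use the following notation.
\begin{itemize}
\item $\sigma_j\in\cS$ and $\sigma^*_j\in\cO$ are centres nearest to $j\in\cX$. Ties are broken arbitrarily, except that a point which is itself in the solution picks itself.
\item $c_j=\delta(j,\cS)^p$, $c^*_j=\delta(j,\cO)^p$, and $r_j=\max\{\delta(j,\cS),\delta(j,\cO)\}$.
\item $\oX=\{j\in\cX:\sigma_j\notin\cO\text{ and }\sigma^*_j\notin\cS\}$ and $\Psi(\cS)=\sum_{j\in\oX}(c_j+c^*_j)$.
\item $\gap(\cS)=\cost(\cS)-\cost(\cO)$.
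\end{itemize}
Note $r_j>0$ for $j\in\oX$, since otherwise replacing $\sigma^*_j$ by $\sigma_j$ in $\cO$ would give a second optimum.

Write $\Ball(x,R)$ for the closed ball of radius $R$ around $x$. The dimension enters only through the usual packing bound: for $0<r\le R$,
\begin{equation}\label{eq:pack}
\text{a ball of radius $R$ holds at most $(4R/r)^d$ points with pairwise distances greater than $r$.}
\end{equation}
Indeed, halving the radius $\lceil\log_2(2R/r)\rceil$ times covers the ball by at most $(4R/r)^d$ balls of diameter at most $r$.

\subsection{A Structural Theorem by Greedy Linking}

\begin{theorem}\label{thm:structure}
For $0<\eta\le1$ there is $\rho=2^{O(d^2+d/\eta)}$ with the following property. For every solution $\cS$ there is a partition $\pi$ of $\cS\triangle\cO$ such that
\begin{itemize}
\item $|P\cap\cS|=|P\cap\cO|\le\rho$ for each $P\in\pi$, and
\item $\sum_{P\in\pi}\big(\cost(\cS\triangle P)-\cost(\cS)\big)\le-\gap(\cS)+16\eta\cdot\Psi(\cS)$.
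\end{itemize}
\end{theorem}

The rest of this subsection is the proof. We choose the slacks, link the centres, balance the components, and add up the costs.

\medskip
\noindent{\bf The Slacks}\\
Let $L=e^{1/\eta}$ and $D=4\cdot16^d\cdot L/\eta$. For each $t>0$, choose greedily a maximal set $N_t\subseteq\oX$ with pairwise distances greater than $Dt$.
Draw $\theta\in[0,1)$ and $\tau\in[1,2]$ uniformly and independently. Call the numbers $L^{m+\theta}$, $m\in\mathbb Z$, {\em scales}.
The {\em cells} of scale $t$ are the balls $\Ball(z,\tau Dt)$ with $z\in N_t$. They may overlap, and by maximality of $N_t$ they cover $\oX$.

For $j\in\oX$, let $t_j$ be the largest scale that is at most $r_j$, so $t_j\le r_j<Lt_j$.
Say $j$ is {\em cut} if $|\delta(j,z)-\tau Dt_j|\le2r_j$ for some $z\in N_{t_j}$. The {\em slack} of $j$ is
\[ u_j=\begin{cases} r_j & \text{if $j$ is cut,}\\ t_j & \text{otherwise.}\end{cases} \]

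\begin{claim}\label{cl:slack}
${\bf E}[u_j]\le2\eta\cdot r_j$ for each $j\in\oX$.
\end{claim}
\begin{proof}
The number $\log_L(r_j/t_j)$ is uniform on $[0,1)$, so ${\bf E}[t_j]=r_j\int_0^1L^{-x}\,dx\le\eta r_j$.
It remains to show that $j$ is cut with probability at most $\eta$. Fix $\theta$ and write $t=t_j$.
Only those $z\in N_t$ within distance $2Dt+2r_j\le4Dt$ of $j$ can cut it, and by \eqref{eq:pack} there are at most $16^d$ of them.
Since $\tau Dt$ is uniform on an interval of length $Dt$, each does so with probability at most $4r_j/(Dt)\le4L/D=\eta/16^d$.
\end{proof}

\noindent{\bf The Links}\\
Each $j\in\oX$ defines a pair $e_j=\{\sigma_j,\sigma^*_j\}\subseteq\Ball(j,r_j)$, with one end in $\cS-\cO$ and one in $\cO-\cS$.
We build a graph $G$ on the vertex set $\cS\triangle\cO$, starting with no edges.
\begin{quote}
Scan $\oX$ in nondecreasing order of $r_j$. If $\Ball(j,r_j+2u_j)$ does not yet contain both ends of an edge, add the edge $e_j$ and call $j$ {\em active}.
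\end{quote}
At the end, $\Ball(j,r_j+2u_j)$ contains an edge of $G$ for every $j\in\oX$.

\begin{claim}\label{cl:small}
Every component of $G$ has at most $M:=\lfloor(4D)^d\rfloor+1$ vertices.
\end{claim}
\begin{proof}
Let $i$ and $j$ be active, with $i$ scanned first. Then $r_i\le r_j$ and $e_i\not\subseteq\Ball(j,r_j+2u_j)$.
Since $e_i\subseteq\Ball(j,r_j+\delta(i,j))$, we get
\begin{equation}\label{eq:sep}
\delta(i,j)>2u_j\ge2t_j.
\end{equation}
Suppose also that $e_i$ and $e_j$ share an end. Then $e_i\subseteq\Ball(j,r_j+2r_i)$, so $u_j<r_i\le r_j$.
Hence $j$ is not cut, and $t_j<r_i\le r_j$ gives $t_i=t_j$. The shared end also gives $\delta(i,j)\le2r_j$.
As $j$ is not cut, $i$ and $j$ lie in exactly the same cells of scale $t_j$.

By connectivity, the active points whose edges form a component all have the same scale $t$ and lie in a common cell.
That cell has radius at most $2Dt$, and by \eqref{eq:sep} the points are more than $2t$ apart.
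By \eqref{eq:pack}, the component has at most $(4D)^d$ edges.
\end{proof}

\noindent{\bf The Swaps}\\
The {\em surplus} of a component $K$ is $|K\cap\cO|-|K\cap\cS|$, an integer in $[-M,M]$. The surpluses sum to zero,
so we can split the components into minimal nonempty groups of total surplus zero.

Each group has at most $2M+1$ members. To see this, list its members one at a time, taking a negative surplus when the running sum is positive
and a nonnegative surplus otherwise. This is always possible because the total is zero. The running sums after one or more members lie in $[-M,M]$.
They are distinct, since a repetition would exhibit a smaller group of total surplus zero.

Let $\pi$ have one part for each group, namely the union of its components. The first property in Theorem \ref{thm:structure} holds with $\rho=M(2M+1)$,
and each edge of $G$ lies inside one part.

\medskip
\noindent{\bf The Cost}\\
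Set $u_j=0$ for $j\notin\oX$. For every $j\in\cX$ and every $P\in\pi$,
\begin{equation}\label{eq:open}
\delta(j,\cS\triangle P)\le r_j+2u_j.
\end{equation}
For $j\in\oX$ this holds because $\cS\triangle P$ contains one end of every edge of $G$.
For $j\notin\oX$ it holds because $\sigma_j$ or $\sigma^*_j$ lies in $\cS\cap\cO$, which no swap touches.

\begin{claim}\label{cl:cost}
For each $j\in\cX$, \ $\sum_{P\in\pi}\big(\delta(j,\cS\triangle P)^p-c_j\big)\le c^*_j-c_j+(r_j+2u_j)^p-r_j^p$.
\end{claim}
\begin{proof}
A part that avoids $\sigma_j$ contributes at most $0$, and a part that contains $\sigma^*_j$ contributes at most $c^*_j-c_j$.
So we are done if one part contains both centres.

Otherwise, the parts avoiding $\sigma_j$ contribute at most $\min\{c_j,c^*_j\}-c_j$ in total,
because if $c^*_j<c_j$ then $\sigma^*_j\notin\cS$ and one of them contains $\sigma^*_j$.
At most one part contains $\sigma_j$, and by \eqref{eq:open} it contributes at most the nonnegative amount $(r_j+2u_j)^p-c_j$.
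Add the two bounds and use $\min\{c_j,c^*_j\}=c_j+c^*_j-r_j^p$.
\end{proof}

The error term $(r_j+2u_j)^p-r_j^p$ vanishes for $j\notin\oX$. For $j\in\oX$ it is at most $8u_jr_j^{p-1}$, since $u_j\le r_j$ and $p\in\{1,2\}$.
By Claim \ref{cl:slack}, its expectation is at most $16\eta r_j^p\le16\eta(c_j+c^*_j)$.
So for some $\theta$ and $\tau$ the errors sum to at most $16\eta\cdot\Psi(\cS)$.
Summing Claim \ref{cl:cost} over $j$ for this choice proves Theorem \ref{thm:structure}. \qed

\subsection{Stability Bounds the Error Term}

\begin{lemma}\label{lem:stable}
Every solution $\cS$ satisfies $\Psi(\cS)\le\frac{15}{\eps}\cdot\gap(\cS)$.
\end{lemma}
\begin{proof}
Obtain $\delta'$ by stretching every distance by $1+\eps$, except those of the pairs $\{j,\sigma_j\}$ with $j\in\cX$.
Let $\cost'$ denote cost under $\delta'$. By stability, $\cost'(\cO)\le\cost'(\cS)=\cost(\cS)$. Suppose $Z\subseteq\cX$ satisfies
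\[ \text{(i) }\ \delta'(j,\cO)=(1+\eps)\cdot\delta(j,\cO)\text{ for all }j\in Z, \qquad\qquad \text{(ii) }\sum_{j\in\cX-Z}(c_j-c^*_j)\ge0. \]
By (i), $\eps\sum_{j\in Z}c^*_j\le\cost'(\cO)-\cost(\cO)\le\gap(\cS)$. By (ii), $\sum_{j\in Z}(c_j-c^*_j)\le\gap(\cS)$. Therefore
\begin{equation}\label{eq:Z}
\sum_{j\in Z}(c_j+c^*_j)\le\Big(1+\frac2\eps\Big)\cdot\gap(\cS)\le\frac3\eps\cdot\gap(\cS).
\end{equation}
Suppose data points and candidate centres are distinct objects, possibly at the same locations, as is implicit in the perturbation used in \cite{FKS}.
Then $Z=\{j:\sigma_j\notin\cO\}$ satisfies (i). It satisfies (ii) because $\sigma_j\in\cO$ implies $c^*_j\le c_j$. Since $Z\supseteq\oX$, we are done.

If instead $\cX$ and $\cC$ have common elements, the symmetry of $\delta'$ can make (i) fail for this $Z$.
Appendix \ref{app:shared} adjusts $Z$ and loses a factor of $5$.
\end{proof}

\subsection{Polynomial-Time Convergence to the Optimum}

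\begin{proof}[Proof of Theorem \ref{thm:alg}]
Run Algorithm \ref{alg:local} with the $\rho$ that Theorem \ref{thm:structure} gives for $\eta=\eps/480$.
Suppose the current solution is $\cS\ne\cO$, so $\gap(\cS)>0$. By Theorem \ref{thm:structure} and Lemma \ref{lem:stable},
\[ \sum_{P\in\pi}\big(\cost(\cS\triangle P)-\cost(\cS)\big)\le-\frac12\cdot\gap(\cS). \]
There are at most $k$ parts, and the algorithm considers each $\cS\triangle P$. So it moves to a solution $\cS'$ with
\[ \gap(\cS')\le\Big(1-\frac1{2k}\Big)\cdot\gap(\cS). \]
If the values $\delta(j,i)^p$ are rational, we may clear denominators so that they are integers bounded by some $\Delta\ge1$ of polynomial bit length.
The gap is then an integer and starts at no more than $n\Delta$, so it reaches $0$ within $2k\ln(n\Delta)+1$ iterations.
At that point $\cS=\cO$ and the algorithm stops. Each iteration examines $|\cC|^{O(\rho)}$ solutions.

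Irrational values, as in Euclidean \kmed, are handled by rounding first. Take a rational unit between $\eps/6$ and $\eps/3$ times the smallest positive distance,
and round every distance up to a multiple of it. This preserves the triangle inequality and stretches distances by at most $1+\eps/3$.
The new instance has doubling dimension $O(d)$. As $(1+\eps/3)^2\le1+\eps$, it is $(1+\eps/3)$-stable with the same optimum.
\end{proof}

\section{A Direct Reduction From Stable \textsc{SAT} to Stable \kmeans}\label{sec:hard}

We quote two results. Valiant and Vazirani \cite{VV86} showed that $NP=RP$ if unsatisfiable formulas can be distinguished in polynomial time
from formulas with exactly one satisfying assignment. The second result is the consequence of Paradise's smooth and strong PCP that is also the
starting point in \cite{FKS}. Write $|x-x'|$ for the number of variables on which two assignments differ.

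\begin{theorem}[{\cite[Theorem 1.6 and Corollary 1.8]{Par}}]\label{thm:pcp}
There are an integer $B\ge1$, a constant $0<s\le1$, and a polynomial-time map from formulas $\varphi$ to CNF formulas $\Phi$,
in which each variable occurs in at least one and at most $B$ clauses, with the following properties. Let $k$ be the number of variables of $\Phi$.
\begin{description}
\item[Yes case:] If $\varphi$ has exactly one satisfying assignment, then $\Phi$ has a satisfying assignment $x^*$, and every assignment $x$ violates at least $s\cdot|x-x^*|$ clauses.
\item[No case:] If $\varphi$ is unsatisfiable, then every assignment violates at least $s\cdot k$ clauses of $\Phi$.
\end{description}
\end{theorem}

The theorem is usually stated with fractions of clauses and variables. Each clause has between $1$ and $Q=O(1)$ literals,
so there are at least $k/Q$ clauses, and the form above follows on dividing $s$ by $Q$.

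\subsection{The Reduction}

Let $U$ be the set of variables and clauses of $\Phi$, and let $n=|U|\le(B+1)k$.
A literal {\em covers} its own variable and the clauses that contain it, so it covers between $1$ and $B+1$ elements.

Work in $\mathbb R^{n+B}$, with one coordinate for each element of $U$ and $B$ spare coordinates.
The data points are the unit vectors of the elements of $U$. Each literal gives a candidate centre: the indicator vector of the elements it covers,
padded with ones in the spare coordinates so that it has exactly $B+1$ ones. We ask for $k$ centres, and we identify centres with literals.

The squared distance from a data point to a literal is $B$ if the literal covers it, and $B+2$ otherwise.
So if $\unc(\cS)$ counts the elements that $\cS$ leaves uncovered, then $\cost(\cS)=Bn+2\unc(\cS)$.
For an assignment $x$, let $\cS_x$ be its set of $k$ true literals.

\begin{claim}\label{cl:decode}
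For every solution $\cS$ there is an assignment $x$ that violates at most $B\cdot\unc(\cS)$ clauses and has $|\cS-\cS_x|\le\unc(\cS)$.
\end{claim}
\begin{proof}
Let $a\le\unc(\cS)$ be the number of uncovered variables. Set these arbitrarily, and set every other variable so that one of its literals in $\cS$ is true.
Then $|\cS-\cS_x|=a$. A violated clause is either uncovered or contains a literal of $\cS-\cS_x$.
So at most $(\unc(\cS)-a)+Ba\le B\cdot\unc(\cS)$ clauses are violated.
\end{proof}

\subsection{Completeness and Soundness Analysis}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $\mu=\frac{s}{4B(B+1)}$ and $\gamma=\frac{s}{B^2(B+1)}$, and define $\eps_0>0$ by $(1+\eps_0)^2B=B+\mu$.

\medskip
\noindent{\bf Completeness:} In the yes case, $\cO=\cS_{x^*}$ covers everything and costs $Bn$. We show the instance is stable.
Take a solution $\cS\ne\cO$ and its assignment $x$ from Claim \ref{cl:decode}. Then
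\[ 1\le|\cS-\cO|\le|\cS-\cS_x|+|x-x^*|\le\Big(1+\frac Bs\Big)\cdot\unc(\cS)\le\frac{2B}{s}\cdot\unc(\cS). \]
Let $\cost'$ denote cost under any $(1+\eps_0)$-perturbation. Each point pays at most $B+\mu$ in $\cO$.
On passing to $\cS$, each uncovered point pays at least $2-\mu\ge1$ more.
A point that pays less must be covered by a literal of $\cS-\cO$, and it saves at most $\mu$. Hence
\[ \cost'(\cS)-\cost'(\cO)\ge\unc(\cS)-\mu(B+1)\cdot|\cS-\cO|\ge\frac12\cdot\unc(\cS)>0. \]

\noindent{\bf Soundness:} In the no case, Claim \ref{cl:decode} gives $\unc(\cS)\ge sk/B\ge\gamma Bn$ for every solution $\cS$.
So every solution costs at least $(1+2\gamma)Bn$.

\medskip
Run the supposed approximation algorithm up to its polynomial time bound. It returns a solution of cost at most $(1+\gamma)Bn$ in the yes case,
and it cannot do so in the no case. By \cite{VV86}, $NP=RP$.
\end{proof}

\section{Conclusion}

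One greedy rule produces all the test swaps needed to solve stable \kmeans and \kmed in doubling metrics.
The proof of Theorem \ref{thm:structure} uses nothing about the solution $\cO$ except that $r_j>0$ on $\oX$,
which is automatic when no two candidate centres share a location. Since $\Psi(\cS)\le\cost(\cS)+\cost(\cO)$, it also reproves the result of \cite{FRS}
that local optima of arbitrary instances are $(1+O(\eta))$-approximate for small $\eta$.
The exponential dependence of $\rho$ on $1/\eps$ comes only from the ratio $L$ between consecutive scales.
Can an equally short argument make it polynomial?

\begin{thebibliography}{99}

\bibitem{ADDJS} I.~Alth\"ofer, G.~Das, D.~Dobkin, D.~Joseph, and J.~Soares.
On sparse spanners of weighted graphs. {\em Discrete \& Computational Geometry}, 9, 1993.

\bibitem{AMM17} H.~Angelidakis, K.~Makarychev, and Y.~Makarychev.
Algorithms for stable and perturbation-resilient problems. In {\em STOC}, 2017.

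\bibitem{ABS12} P.~Awasthi, A.~Blum, and O.~Sheffet.
Center-based clustering under perturbation stability. {\em Information Processing Letters}, 112, 2012.

\bibitem{ACKS} P.~Awasthi, M.~Charikar, R.~Krishnaswamy, and A.~K. Sinop.
The hardness of approximation of Euclidean $k$-means. In {\em SoCG}, 2015.

\bibitem{BaL16} M.-F. Balcan and Y.~Liang.
Clustering under perturbation resilience. {\em SIAM Journal on Computing}, 45(1), 2016.

\bibitem{BL12} Y.~Bilu and N.~Linial.
Are stable instances easy? {\em Combinatorics, Probability and Computing}, 21(5), 2012.

\bibitem{CFS} V.~Cohen-Addad, A.~E. Feldmann, and D.~Saulpic.
Near-linear time approximation schemes for clustering in doubling metrics. {\em Journal of the ACM}, 68(6), 2021.

\bibitem{CKM} V.~Cohen-Addad, P.~N. Klein, and C.~Mathieu.
Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. In {\em FOCS}, 2016.

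\bibitem{CS17} V.~Cohen-Addad and C.~Schwiegelshohn.
On the local structure of stable clustering instances. In {\em FOCS}, 2017.

\bibitem{FKS} Z.~Friggstad, K.~Khodamoradi, and M.~R. Salavatipour.
Exact algorithms and lower bounds for stable instances of Euclidean $k$-means. In {\em SODA}, 2019.
Theorem numbers refer to the full version, arXiv:1807.05443.

\bibitem{FRS} Z.~Friggstad, M.~Rezapour, and M.~R. Salavatipour.
Local search yields a PTAS for $k$-means in doubling metrics. In {\em FOCS}, 2016. Full version: arXiv:1603.08976.

\bibitem{GKL} A.~Gupta, R.~Krauthgamer, and J.~R. Lee.
Bounded geometries, fractals, and low-distortion embeddings. In {\em FOCS}, 2003.

\bibitem{KMZ} K.~Khodamoradi, F.~Mansouri, and S.~Zilles.
The computational complexity of almost stable clustering with penalties. arXiv:2510.03143, 2025.

\bibitem{Par} O.~Paradise.
Smooth and strong PCPs. In {\em ITCS}, 2020. Full version: ECCC TR19-023.

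\bibitem{Tal} K.~Talwar.
Bypassing the embedding: algorithms for low dimensional metrics. In {\em STOC}, 2004.

\bibitem{VV86} L.~G. Valiant and V.~V. Vazirani.
NP is as easy as detecting unique solutions. {\em Theoretical Computer Science}, 47, 1986.

\end{thebibliography}

\appendix

\section{Data Points That Are Also Candidate Centres}\label{app:shared}

We finish the proof of Lemma \ref{lem:stable} when $\cX\cap\cC\ne\emptyset$, keeping the same perturbation $\delta'$.
Let $\sigma'_j$ be a centre of $\cO$ nearest to $j$ under $\delta'$, with $\sigma'_j=j$ if $j\in\cO$.

Call a pair $(a,b)$ of distinct data points {\em mutual} if $\sigma'_a=b$ and $\sigma_b=a$.
By the tie-breaking rules, $a\in\cS-\cO$ and $b\in\cO-\cS$. Each member determines the other, so different mutual pairs are disjoint. Moreover,
\begin{equation}\label{eq:mutual}
c_a=c^*_b=0\qquad\text{and}\qquad c^*_a\le\delta(a,b)^p=c_b.
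\end{equation}
Let $W$ be the set of points in mutual pairs, and let $Z=\{j\in\cX-W:\sigma'_j\ne\sigma_j\}$.

For $j\in Z$, the pair $\{j,\sigma'_j\}$ is not of the form $\{i,\sigma_i\}$, so $\delta'(j,\cO)=(1+\eps)\cdot\delta(j,\sigma'_j)$.
Since also $\delta'(j,\cO)\le(1+\eps)\cdot\delta(j,\cO)$, we get $\delta(j,\sigma'_j)=\delta(j,\cO)$, and (i) holds.
Every point outside $Z\cup W$ has $\sigma_j\in\cO$. Together with \eqref{eq:mutual} this gives (ii), and it also shows $\oX\subseteq Z\cup W$.

It remains to charge $W$ to $Z$. For each mutual pair $(a,b)$, some third data point $j$ has $\sigma'_j=b$.
Otherwise, replacing $b$ by $a$ in $\cO$ would not increase $\cost'$, as $a$ would save $\delta'(a,b)^p$ and $b$ would pay at most that amount.
This would contradict stability.

This point $j$ is not in $W$, because both members of any other mutual pair $(a',b')$ are assigned to $b'\ne b$ by $\sigma'$.
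Also $\sigma'_j=b\notin\cS$, so $j\in Z$. Different pairs yield different points $j$. By \eqref{eq:mutual}, the pair contributes to $\Psi(\cS)$ at most
\[ 2c_b\le2\big(\delta(b,j)+\delta(j,\cS)\big)^p\le4(c^*_j+c_j). \]
So $\Psi(\cS)\le5\sum_{j\in Z}(c_j+c^*_j)$, which is at most $\frac{15}{\eps}\cdot\gap(\cS)$ by \eqref{eq:Z}. \qed

\end{document}
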